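# Greedy Is Optimal for Monotone Submodular Maximization over $p$-Systems with $p\ge 2$: Offline and Semi-Streaming Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm approximates the maximum of a monotone submodular function over a $p$-system within a factor of $p+1$. We prove that this guarantee, which dates from 1978, is optimal for every integer $p\ge2$. Any better constant requires exponentially many independence queries, even when the objective is a known partition matroid rank function. The previous lower bound was about $p+1/2$.

We then study data stream algorithms that may encode their memory arbitrarily, but may query only elements that have arrived. With polylogarithmically many passes, $p+1$ is the exact semi-streaming threshold already for $p$-extendible systems. With one random-order pass and polynomially many queries, the ratio for $p$-systems exceeds $p+1$ by at least a (small) absolute constant. Finally, if only a short prefix of the stream is random, then the single-pass ratio $p+2$ of Buchbinder, Feldman, Liu and Sarkar is optimal up to an additive $O(1/p)$.

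## 1 Introduction

Let $f$ be a non-negative monotone submodular function over a ground set $\mathcal N$ of $n$ elements, and let $\mathcal I$ be a down-closed family of feasible sets. We wish to find a set in $\mathcal I$ of large value. The broadest of the standard constraint classes for this problem is the class of *$p$-systems*. It contains intersections of $p$ matroids, matroid $p$-parity constraints, $p$-exchange systems and $p$-extendible systems. Fisher, Nemhauser and Wolsey [FNW78] showed that the greedy algorithm is a $(p+1)$-approximation; a proof for general $p$-systems appears in [CCPV11].

Greedy has since been surpassed on many of the subclasses: one matroid [CCPV11], several matroids [LSV10], exchange systems [War12] and matroid parity [FW26]. No improvement was found for $p$-systems with $p\ge2$, and none was ruled out. Badanidiyuru and Vondrák [BV14] proved a lower bound of $p$. Feldman, Harshaw and Karbasi [FHK23] raised it to
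$$h_p=(1-e^{-1/p})^{-1}=p+\tfrac12+O(1/p),$$
which is the correct answer for $p=1$.

The same gap appears in the data stream model. Here the elements arrive one at a time, and a *semi-streaming* algorithm has $r\cdot\mathrm{polylog}(n)$ memory, where $r$ is the largest size of a feasible set. Buchbinder, Feldman, Liu and Sarkar [BFLS26] gave a general method for turning offline algorithms into single-pass algorithms for uniformly random streams. For $p$-systems and monotone objectives, it yields a ratio of $2p+2$ in polynomial time and $p+2$ in *FPT time*, meaning time $g(r)\cdot\mathrm{poly}(n)$. They observed that their method needs only a short prefix of the stream to be random.

Aggarwal [Agg26] used the randomness of the whole stream to improve these ratios to $p+4.14$ and $p+1+O(1/p)$. He also proved streaming lower bounds. For monotone objectives, all of them are below $p+1$.

### 1.1 Our Results

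Our main result determines the offline approximability of the problem.

**Theorem 1.1 (Offline hardness).** *Fix an integer $p\ge2$ and $\varepsilon\in(0,1)$. Every randomized $(p+1-\varepsilon)$-approximation algorithm for maximizing a monotone submodular function over a $p$-system makes $(n/r)^{\Omega(\varepsilon r/p)}$ independence queries in the worst case. This holds for infinitely many ranks $r$ and every multiple $n$ of $r$ with $n/r\ge(6(p+1)/\varepsilon)^2$, even when $f$ is a partition matroid rank function known to the algorithm.*

Keeping $n/r$ constant gives a bound of $2^{\Omega(n)}$ queries. Keeping $r$ constant rules out FPT algorithms. The proof also applies to every real $p\ge(1+\sqrt5)/2$.

For data stream algorithms, the same barrier holds for a smaller class of constraints and with no limit on computation. Section 2 specifies the model used in the next three theorems.

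**Theorem 1.2 (Multi-pass hardness).** *Fix an integer $p\ge2$ and $\varepsilon\in(0,1)$. Suppose that an algorithm with $K$ passes and $s$ bits of memory is a $(p+1-\varepsilon)$-approximation for monotone submodular maximization over $p$-extendible systems of rank at most $p+1$. Then $Ks=\Omega(\varepsilon n/p^4)$. This holds even if the order is uniformly random, whether or not it is redrawn in each pass.*

A single pass in polynomial time cannot even match greedy.

**Theorem 1.3 (Single-pass hardness).** *There is an absolute constant $\gamma>0$ such that the following holds for every fixed integer $p\ge2$. Suppose that a single-pass algorithm makes $\mathrm{poly}(n)$ independence queries and is a $(p+1+\gamma)$-approximation for monotone submodular maximization over $p$-systems under a uniformly random order. Then it uses at least $n/\mathrm{polylog}(n)$ bits on some instances of rank $\mathrm{polylog}(n)$.*

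We say that a stream has a *random $\delta$-prefix* if its first $\lfloor\delta n\rfloor$ elements form a uniformly random ordered sample and an adversary orders the rest.

**Theorem 1.4 (Random prefix).** *Fix an integer $p\ge2$, $\varepsilon\in(0,1)$ and $\delta\le\varepsilon/(4(p+2)^2)$. Suppose that a single-pass algorithm is a $\big(p+2-\frac{p+1}{p^2}-\varepsilon\big)$-approximation for monotone submodular maximization over $p$-systems on streams with a random $\delta$-prefix. Then it uses $\Omega_{p,\varepsilon}(n)$ bits, even with unlimited computation and with a rank depending only on $p$ and $\varepsilon$.*

| Model | Constraint | Previous hardness | New hardness | Algorithm |
|---|---|---|---|---|
| Offline, polynomial time | $p$-system | $h_p$ [FHK23] | $\mathbf{p+1}$ | $p+1$ [FNW78] |
| Polylog passes, any time | $p$-extendible, $p$-system | $p$ [Agg26] | $\mathbf{p+1}$ | $p+1$ (threshold greedy) |
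| One random pass, FPT time | $p$-extendible, $p$-system | $h_p$ [Agg26] | $\mathbf{p+1}$ | $p+1+\min\{\frac25,\frac{6.2}{p+3}\}$ [Agg26] |
| One random pass, polynomial time | $p$-extendible | $h_p$ [FHK23] | $\mathbf{p+1}$ | $p+1.89$ [Agg26] |
| One random pass, polynomial time | $p$-system | below $p+1$ [Agg26] | $\mathbf{p+1+\gamma}$ | $p+4.14$ [Agg26] |
| Short random prefix, FPT time | $p$-system | $h_p$ [Agg26] | $\mathbf{p+2-\frac{p+1}{p^2}}$ | $p+2$ [BFLS26] |

*Table 1: Monotone submodular objectives and integer $p\ge2$, with $\varepsilon$ terms omitted. All rows but the first concern semi-streaming algorithms.*

**Exact thresholds.** The first two rows are tight. For the second, run greedy with a threshold that drops by a factor of $1-\eta$ in each pass, as in [BV14]. This stores $O(r)$ elements, makes $O(\eta^{-1}\log(r/\eta))$ passes and has ratio $(1+O(\eta))(p+1)$.

**Constraint classes.** The FPT guarantee of [BFLS26] improves to $p+1$ on matroid $p$-parity and $p$-exchange constraints. On these classes, [Agg26, Theorem 3] goes strictly below $p+1$ for monotone objectives. Theorem 1.2 therefore separates them from $p$-extendible systems for every $p\ge2$.

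**Arrival orders.** For $p\ge3$, the hardness in the last row exceeds the guarantee in the third row. Thus a fully random stream is more useful than a short random prefix.

**What remains open.** We do not determine the best polynomial-time ratio for one random pass, and our constant $\gamma$ is very small. We also do not close the offline gap for $p$-extendible systems, or the streaming gaps for parity and exchange constraints.

### Techniques

As in [BV14, FHK23], we hide a large independent set $O$ that queries are unlikely to detect. The obstacle to going beyond $p$ is that, in a $p$-system, $k$ elements can block at most $pk$ elements of $O$.

Our construction leaves $k$ further elements of $O$ unblocked, but makes them worthless. The ground set consists of $m\approx(p+1)k$ classes, the objective counts the classes that a set meets, and $O$ has one element in each class. An ordinary independent set meets at most $k$ classes, but it may contain several elements of a class. The elements of $O$ in those $k$ classes can then be added. This reveals nothing, because every other element of those classes can be added too.

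To obtain a $p$-system, we cap the size of ordinary independent sets at some $b$. The cap must be at least $m/p$ and at most $pk$. Both requirements can be met when $p^2\ge p+1$, which explains why the argument does not apply to matroids. We must also give extra room to sets containing many elements of $O$, but the algorithm cannot find such sets.

The single-pass bounds add a second mechanism. Heavy elements tighten the constraint on light elements, and the hidden light elements become recognizable only after that happens. Layers of this kind, combined with waiting times, were used for linear objectives in [Agg26], building on [BFLS26, Section 6]. We also follow [Agg26] in handling arbitrary encodings by counting the names that can be recovered from memory. The instance of Theorem 1.2 adds repeated elements to the hidden-set approach behind the streaming bounds of $p$ in [FNSZ22, Agg26].

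**Additional result.** The offline barrier does not depend on oracle access. Using the list-decoding method of Dobzinski and Vondrák [DV12], we obtain the following.

**Theorem 1.5.** *Fix an integer $p\ge2$ and $\varepsilon\in(0,1)$. Unless $\mathsf{NP}=\mathsf{RP}$, there is no polynomial-time $(p+1-\varepsilon)$-approximation for maximizing an explicit partition matroid rank function over a family that is given by a Boolean circuit and is promised to be a $p$-system.*

## 2 Preliminaries

### Submodular Functions

We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$. All our objectives have the same form. The ground set is partitioned into classes with non-negative weights, and $f(S)$ is the total weight of the classes that $S$ meets. Such a function is non-negative, monotone and submodular. With unit weights, it is the rank function of a partition matroid.

An algorithm is an *$\alpha$-approximation* if, on every instance, the expected value of its output is at least the optimum divided by $\alpha$. An infeasible output has value zero.

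### Independence Systems

An *independence system* is a non-empty down-closed family $\mathcal I\subseteq2^{\mathcal N}$. Its members are *independent*, and its *rank* is their largest size. A *base* of $X\subseteq\mathcal N$ is a maximal independent subset of $X$.

- The system is a **$p$-system** if $|T|\le p|P|$ whenever $P$ is a base of some set $X$ and $T\subseteq X$ is independent.
- It is **$p$-extendible** if, for all independent $S,T$ and $u\in T\setminus S$, there is $Y\subseteq S\setminus T$ such that $|Y|\le p$ and $(S\setminus Y)+u$ is independent.

Every $p$-extendible system is a $p$-system.

### Oracles and Data Streams

Algorithms access $f$ through a value oracle and $\mathcal I$ through an independence oracle. Value queries on dependent sets are allowed.

In the data stream model, each element has a distinct *name* of $\lceil\log_2n\rceil+1$ bits. The naming is part of the instance, and the stream consists of names. The algorithm carries $s\ge1$ bits from one arrival to the next. Its workspace between arrivals, its random bits and its position in the stream are free.

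Queries and the output may contain only names that have already appeared. A run that breaks this rule is aborted and has value zero. We do not require the memory to store names explicitly. Since our streaming bounds are trivial for $s>n$, we assume $s\le n$.

Our proofs compare the real run with a *reference run*, in which a simpler family answers the independence queries. A reference run that exceeds the algorithm's resource bounds or fails to halt is treated as aborted.

## 3 Offline Hardness for $p$-Systems

This section proves Theorems 1.1 and 1.5. Section 3.1 builds the $p$-system, and Sections 3.2 and 3.3 show that it is hard to optimize over.

### 3.1 The $p$-System Construction

Fix a real $p>1$ and positive integers $k,b,m$ satisfying
$$b\le pk\le m\le pb.\tag{1}$$
In particular, $k\le b\le m$.

A *block* is a set partitioned into $m-\sigma$ classes, where $\sigma\ge0$, together with subsets $O\subseteq R$. The set $O$ contains exactly one element of each class. In this section $\sigma=0$ and $R=O$; the extra generality is needed in Section 5.

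For a subset $S$ of the block, let $t(S)$ be the number of classes that $S$ meets, and let $d(S)=|S\setminus R|$. We call $S$ *small* if
$$|S|\le b\qquad\text{and}\qquad\big[\;t(S)\le k\quad\text{or}\quad p\cdot t(S)+d(S)\le m+p\;\big].\tag{2}$$
We call $S$ *admissible* if it is small or contained in $O$. Both families are down-closed because $|S|$, $t(S)$ and $d(S)$ are monotone in $S$.

**Lemma 3.1.** *Let $P$ be admissible with $p|P|<m$.*

*(a) If $P+u$ is not small, then $|P|\ge k$.*

*(b) Let $T\subseteq O$ with $T\not\subseteq P$. If no $u\in T\setminus P$ makes $P+u$ small, then $|T|<p|P|-\sigma$.*

*Proof.* The set $P$ is small. Indeed, (1) gives $|P|<b$, and if $P\subseteq O$, then $p\cdot t(P)+d(P)=p|P|<m$.

Since $|P+u|\le b$, the set $P+u$ can fail to be small only if
$$t(P+u)>k\qquad\text{and}\qquad p\cdot t(P+u)+d(P+u)>m+p.\tag{3}$$
The first inequality gives $|P|\ge t(P)\ge k$, which proves (a).

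For (b), consider any $u\in T\setminus P$. Since $u\in R$, we have $d(P+u)=d(P)$. If the class of $u$ met $P$, we would also have $t(P+u)=t(P)$, and (3) would contradict the smallness of $P$. Hence the elements of $T\setminus P$ lie in distinct classes missed by $P$, and so
$$|T\setminus P|\le m-\sigma-t(P).$$
Moreover, substituting $t(P+u)=t(P)+1$ into (3) gives $m<p\cdot t(P)+d(P)$. Finally, $|T\cap P|\le|P|-d(P)$ because $T\subseteq R$. Therefore
$$|T|\le|P|-d(P)+m-\sigma-t(P)<|P|+(p-1)\,t(P)-\sigma\le p|P|-\sigma.\qquad\blacksquare$$

**Corollary 3.2.** *For $\sigma=0$, the admissible sets form a $p$-system of rank $m$.*

*Proof.* The set $O$ has size $m$, and no admissible set is larger. Let $P$ be a base of $X$, and let $T\subseteq X$ be admissible. If $T\subseteq P$ or $p|P|\ge m$, then $|T|\le p|P|$ is immediate.

Otherwise, Lemma 3.1 applies, since by maximality no $u\in T\setminus P$ makes $P+u$ small. If $T$ is small, part (a) gives $|T|\le b\le pk\le p|P|$. If $T\subseteq O$, part (b) gives $|T|<p|P|$. $\blacksquare$

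The second option in (2) matters only for sets that contain many elements of $R$. The next lemma makes this precise, and it holds for any choice of $R$.

**Lemma 3.3.** *If $S$ is small and $t(S)>k$, then $|S\cap R|\ge(p+1)\,t(S)-m-p$.*

*Proof.* By (2), $d(S)\le m+p-p\cdot t(S)$. Also $|S\cap R|=|S|-d(S)\ge t(S)-d(S)$. $\blacksquare$

### 3.2 Proof of Theorem 1.1

We use only the assumption $p^2\ge p+1$. For an integer $k\ge6p/\varepsilon$, set
$$b=\lfloor pk\rfloor,\qquad m=\lfloor(p+1-\varepsilon/2)k\rfloor.$$
Clearly $b\le pk\le m$. Also $pb\ge p^2k-p\ge(p+1)k-p\ge m$, so (1) holds. Since $m\ge(p+1-2\varepsilon/3)k$,
$$\frac1{p+1-\varepsilon}-\frac km\ge\frac{\varepsilon}{3(p+1)^2}.\tag{4}$$

Take $m$ classes, each of size $q\ge(6(p+1)/\varepsilon)^2$, and let $f=t$. Form $O=R$ by choosing a uniformly random element of each class, independently. Let $\mathcal I_O$ be the family of admissible sets. By Corollary 3.2, it is a $p$-system of rank $r=m$. Its optimal value is $m$, and $n=qr$.

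The reference family is
$$\mathcal I_0=\{S:\ |S|\le b,\ t(S)\le k\}\subseteq\mathcal I_O.$$
It does not depend on $O$, and each of its sets has value at most $k$.

**Lemma 3.4.** *Every $S\in\mathcal I_O\setminus\mathcal I_0$ satisfies $|S|\le m$ and $|S\cap O|\ge\varepsilon k/2$. A fixed set belongs to $\mathcal I_O\setminus\mathcal I_0$ with probability at most $q^{-\varepsilon k/4}$.*

*Proof.* The size bound follows from Corollary 3.2. If $S\subseteq O$ and $S\notin\mathcal I_0$, then $|S|>k$. If $S$ is small and $S\notin\mathcal I_0$, then $t(S)\ge k+1$, and Lemma 3.3 gives $|S\cap O|\ge(p+1)k+1-m\ge\varepsilon k/2$.

Let $h=\lceil\varepsilon k/2\rceil$, so that $em/h\le2e(p+1)/\varepsilon\le\sqrt q$. A fixed set of size at most $m$ contains $h$ elements of $O$ with probability at most
$$\binom mh q^{-h}\le\Big(\frac{em}{hq}\Big)^h\le q^{-h/2}.\qquad\blacksquare$$

*Proof of Theorem 1.1.* Consider an algorithm that makes at most $Q$ independence queries. Fix its random bits and run it on $\mathcal I_0$. Its queries and output are at most $Q+1$ sets that do not depend on $O$.

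If none of these sets belongs to $\mathcal I_O\setminus\mathcal I_0$, then the run on $\mathcal I_O$ is identical and has value at most $k$. By Lemma 3.4, the expected value on $\mathcal I_O$ is therefore at most $k+m(Q+1)q^{-\varepsilon k/4}$. The same bound holds after averaging over the random bits.

A $(p+1-\varepsilon)$-approximation has expected value at least $m/(p+1-\varepsilon)$ for every $O$. By (4),
$$Q+1\ge\frac{\varepsilon}{3(p+1)^2}\,q^{\varepsilon k/4}.$$
Since $q=n/r$ and $k\ge r/(p+1)$, the theorem follows for all sufficiently large $k$. $\blacksquare$

### 3.3 Proof of Theorem 1.5

We use two known results.

- **List decoding [Sud97].** Given a prime $q$, integers $1\le v\le m$ and at most $m$ distinct points of $\mathbb F_q^2$, one can list in time $\mathrm{poly}(q,m)$ all polynomials of degree at most $v$ whose graphs contain at least $3\sqrt{vm}$ of the points.
- **Unique solutions [VV86].** Suppose that a randomized polynomial-time algorithm rejects all unsatisfiable formulas and accepts uniquely satisfiable formulas with constant positive probability. Then $\mathsf{NP}=\mathsf{RP}$.

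*Proof of Theorem 1.5.* We may assume that $\varepsilon$ is rational. Let $\varphi$ be a formula with $v$ variables and at most one satisfying assignment. Set $k=\lceil36(p+1)v/\varepsilon^2\rceil$, and define $b,m$ as in Section 3.2. Then $\varepsilon k/2\ge3\sqrt{vm}$.

Choose a prime $q\in[m,2m]$, and let the classes be $\{i\}\times\mathbb F_q$ for $0\le i<m$. For an assignment $x$, let $O_x$ be the graph, restricted to these classes, of the polynomial with coefficient vector $x$. The constraint is $\mathcal I_{O_x}$ if $x$ satisfies $\varphi$, and $\mathcal I_0$ if $\varphi$ is unsatisfiable. The latter is also a $p$-system: a base of $X$ other than $X$ itself has at least $k$ elements, and $b\le pk$.

We can test the independence of $S$ in polynomial time without knowing $x$. Accept if $S\in\mathcal I_0$, and reject if $|S|>m$. Otherwise, list all assignments $y$ with $|S\cap O_y|\ge\varepsilon k/2$, and accept if one of them satisfies $\varphi$ and has $S\in\mathcal I_{O_y}$. This test is correct by Lemma 3.4, and it yields the required circuit.

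Run the approximation algorithm with the objective $t$, and accept $\varphi$ if it returns an independent set of value greater than $k$. This never happens if $\varphi$ is unsatisfiable. If $\varphi$ is uniquely satisfiable, then by (4) it happens with probability at least $\varepsilon/(3(p+1)^2)$. $\blacksquare$

## 4 Multi-pass Hardness for $p$-Extendible Systems

This section proves Theorem 1.2. We begin with a lemma about memory that is used in all our streaming bounds.

### 4.1 Recovering Names from Memory

An element is *touched* when it appears in an answered query or in a legal output. Two elements are *joined* if they appear together in one such set.

**Lemma 4.1.** *Consider an algorithm with $K$ passes and $s$ bits. Fix its random bits, the arrival orders, the objective and the family that answers independence queries. Choose the names uniformly at random.*

*(a) Fix an interval of consecutive arrivals, including the computation that follows each of them. Let $Z$ be the number of elements that are touched during the interval but do not arrive in it. Then $\Pr[Z\ge s+j]\le2^{-j}$ for every integer $j\ge1$. In particular, $\mathbb E[Z]\le s+1$.*

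*(b) The expected number of joined pairs is at most $11Kns$.*

*Proof.* For (a), condition on the names of the elements that arrive in the interval. Fix one of the $2^s$ memory states, and simulate the interval from that state.

Scan the strings in the queries and the output in order. Call a string *new* if it has not been scanned before and is not one of the conditioned names. For each new string, reveal whether it is a name and, if so, whose name it is. Stop at the first string that is not a name, since the run is then aborted.

The revealed information determines all oracle answers so far, and hence the next new string. Given this information, the remaining names are uniformly distributed among the remaining strings. There are at least $2n$ strings in total, so each new string is a name with conditional probability at most $1/2$. The simulation therefore touches $s+j$ outside elements with probability at most $2^{-s-j}$. A union bound over the starting states proves (a).

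For (b), divide each pass into $\lceil n/s\rceil\le2n/s$ intervals of length at most $s$. An interval touches at most $2s+G$ elements, where $G=\max\{Z-s,0\}$. By (a), $\mathbb E[G]\le1$ and $\mathbb E[G^2]\le3$. The expected number of pairs joined in one interval is thus at most $(4s^2+4s+3)/2\le11s^2/2$. Summing over the intervals proves (b). $\blacksquare$

### 4.2 Proof of Theorem 1.2

Take $p+1$ classes of size $q=n/(p+1)$, and let $f$ count the classes that a set meets. Let $O$ contain an independently and uniformly chosen element of each class. Let $\mathcal E_0$ consist of all sets that have at most two elements and lie within a single class. Define $\mathcal E_O=\mathcal E_0\cup2^O$.

**Lemma 4.2.** *For $p\ge2$, the family $\mathcal E_O$ is $p$-extendible.*

*Proof.* The family is down-closed. Let $S,T\in\mathcal E_O$ and $u\in T\setminus S$. If $|S\setminus T|\le p$, take $Y=S\setminus T$, so that $(S\setminus Y)+u\subseteq T$.

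Otherwise $|S\setminus T|\ge p+1\ge3$, which forces $S=O$ and $S\cap T=\varnothing$. Let $Y$ consist of the $p$ elements of $O$ outside the class of $u$. Then $(S\setminus Y)+u$ consists of two elements of one class. $\blacksquare$

*Proof of Theorem 1.2.* Choose the names uniformly at random, and consider the reference run on $\mathcal E_0$. It is independent of $O$. By Lemma 4.1(b), it joins two elements of $O$ with probability at most
$$11Kns/q^2=11(p+1)^2Ks/n.$$
The two families differ only on subsets of $O$ of size at least two. Outside the above event, the real run is therefore identical and has value at most $1$.

The optimum is $p+1$, so a $(p+1-\varepsilon)$-approximation satisfies
$$1+\frac{\varepsilon}{p+1}\le\frac{p+1}{p+1-\varepsilon}\le1+\frac{11p(p+1)^2Ks}{n}.$$
Hence $Ks\ge\varepsilon n/(11(p+1)^4)$. $\blacksquare$

## 5 Single-pass Hardness for $p$-Systems

This section proves Theorems 1.3 and 1.4. Both proofs use blocks in which $d(S)$ is sometimes subject to an additional cap. Section 5.1 analyzes such blocks. Section 5.2 uses one block, and Section 5.3 uses a tree of blocks.

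### 5.1 Blocks with an Additional Cap

From now on, $p\ge2$ is an integer, $k$ is a multiple of $p^2$, and
$$b=\frac{(p+1)k}{p},\qquad c=\frac{(p+1)k}{p^2},\qquad m=(p+1)k-1,\qquad0\le\sigma\le\frac kp.\tag{5}$$
These values satisfy (1). They also satisfy
$$b=pc,\qquad \sigma\le c\le 3k/4,\qquad b\le pk-\sigma\le m-\sigma.$$
For every integer $i\ge1$, Lemma 3.3 now gives
$$S\text{ is small and }t(S)\ge k+i\quad\Longrightarrow\quad|S\cap R|\ge(p+1)(i-1)+2\ge i+1.\tag{6}$$

**Lemma 5.1.** *Let $P,T$ be admissible. Suppose that, for every $u\in T\setminus P$, either $P+u$ is not small, or $u\notin R$ and $d(P)=c$. Then $|T|\le p|P|$. If $d(P)>c$, then $|T|\le p|P|-\sigma$.*

*Proof.* If $T\subseteq P$, the first claim is clear, and the second holds because $(p-1)|P|\ge d(P)>c\ge\sigma$. If $p|P|\ge m$, both claims follow from $|T|\le m-\sigma$.

Assume that neither case holds. If $T\subseteq O$, then $T\subseteq R$, so no $u\in T\setminus P$ makes $P+u$ small. Lemma 3.1(b) then gives both claims.

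It remains to consider a small $T$. Pick $u\in T\setminus P$. If $P+u$ is not small, Lemma 3.1(a) gives $|T|\le b\le pk-\sigma\le p|P|-\sigma$. Otherwise $d(P)=c$, so only the first claim is needed, and $|T|\le b=pc\le p|P|$. $\blacksquare$

### 5.2 Proof of Theorem 1.4

Let $k\ge4/\varepsilon$ be a multiple of $p^2$. Take one block with $\sigma=1$ and classes of size $q$, and choose $O=R$ at random as before. Add an element $z$ outside the block, so that $n=(m-1)q+1$.

A set $S$ is independent if $S-z$ is admissible and, in case $z\in S$, also $d(S-z)\le c$. The objective is
$$f(S)=t(S-z)+(k-c)\cdot\mathbf 1[z\in S].$$

**Lemma 5.2.** *This family is a $p$-system.*

*Proof.* It is down-closed. Let $P$ be a base of $X$, and let $T\subseteq X$ be independent. By maximality, $P-z$ and $T-z$ satisfy the hypothesis of Lemma 5.1. Hence $|T-z|\le p|P-z|$, which suffices unless $z\in T\setminus P$. In that case $P+z$ is dependent, so $d(P)>c$, and the lemma gives $|T-z|\le p|P|-1$. $\blacksquare$

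*Proof of Theorem 1.4.* Write $\alpha=p+2-(p+1)/p^2$. The set $O+z$ is optimal, and its value is $m-1+k-c=\alpha k-2\ge(\alpha-\varepsilon/2)k$.

The adversary places the elements outside the prefix in a fixed order that ends with $z$. Thus the order is independent of $O$, and $z$ is last with probability at least $1-\delta$. Condition on an order in which $z$ is last, and choose the names uniformly at random.

The reference family consists of the sets $S$ such that $|S-z|\le b$, $t(S-z)\le k$ and, in case $z\in S$, also $|S-z|\le c$. Each of its sets has value at most $k$. By (6), it agrees with the real family on every set that misses $O$, and on every set that misses $z$ and contains at most one element of $O$.

The element $z$ cannot be queried before it arrives. The real run therefore has value at most $k$, unless the reference run joins two elements of $O$ or touches an element of $O$ after $z$ arrives. The reference run is independent of $O$. By Lemma 4.1 and $q\ge n/m$, these events have total probability at most
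$$\frac{11ns}{q^2}+\frac{s+1}{q}\le\frac{13m^2s}{n}.$$
An $(\alpha-\varepsilon)$-approximation must therefore satisfy
$$\delta+\frac{13m^2s}{n}\ge\frac1{\alpha-\varepsilon}-\frac1{\alpha-\varepsilon/2}\ge\frac{\varepsilon}{2(p+2)^2}.$$
The assumption on $\delta$ gives $s\ge\varepsilon n/(52m^2(p+2)^2)$. The rank $m$ depends only on $p$ and $\varepsilon$. $\blacksquare$

### 5.3 Proof of Theorem 1.3

In a uniformly random order, the element $z$ above usually arrives long before the end of the stream. We therefore build a tree in which progress in one block imposes the cap on its children. An algorithm gains only by reaching the bottom of the tree, and one pass is too short for that.

#### The instance

Set
$$L=36p,\qquad \zeta=e^{-144}/8,\qquad \eta=\zeta/p,\qquad \Lambda=1+\lceil2(p+1)/\eta\rceil.$$
Let $\kappa\ge2/\eta$ be a multiple of $p^2$. Asymptotic statements below refer to $\kappa\to\infty$ with $p$ fixed.

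For $1\le j\le L$, let $k_j=\kappa\Lambda^{j-1}$, define $b_j,c_j,m_j$ by (5), and let $\sigma_j=\sum_{i<j}m_i$. Then $\sigma_j+1\le\eta k_j$, so the condition on $\sigma$ in (5) holds. Define weights by
$$w_1=1,\qquad w_{j+1}=\frac{w_j}{k_{j+1}-c_{j+1}}.$$

Consider a rooted tree whose root has depth $1$. A node of depth $j\le L$ has $b_j-c_j$ numbered children and carries its own block with the parameters of depth $j$. We index these parameters by the node when convenient. The leaves have depth $L+1$ and carry no elements. We write $S_v$ for the part of $S$ in the block of $v$.

Every class consists of two *halves*, each of size $q=2^{\lceil\sqrt\kappa\rceil}$. The set $R$ contains one uniformly random element of each half. The set $O$ contains one of the two elements of $R$ in each class, chosen uniformly. All these choices are independent.

Let $M=|R|$, so that $n=Mq$. Since $M=O(\kappa^L)$, we have $M=\mathrm{polylog}(n)$ and $\log n=O(\sqrt\kappa)$.

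Given a set $S$, we define its *active* nodes from the top down. The root is active. The *allowance* $a_v$ of a node $v$ is $c_v$ if $v$ is active, and $k_v$ otherwise. The $i$-th child of $v$ is active if $t(S_v)\ge a_v+i$.

The set $S$ belongs to $\mathcal I$ if every non-leaf node $v$ satisfies the following two conditions:

1. $S_v$ is admissible.
2. If $v$ is active, then $d(S_v)\le c_v$.

The objective is $f(S)=\sum_vw_v\,t(S_v)$.

**Lemma 5.3.** *The family $\mathcal I$ is a $p$-system of rank $M/2$, and $O$ is an optimal solution.*

*Proof.* Adding elements to a set can only activate more nodes, so $\mathcal I$ is down-closed. The set $O$ is independent and meets every class. It also has the largest admissible size in every block.

Let $P$ be a base of $X$, and let $T\subseteq X$ be independent. Call a node $v$ *loaded* if $d(P_v)>c_v$, and *pinned* if it has a loaded proper descendant.

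Suppose that $v$ is not pinned, and let $u\in T_v\setminus P_v$. Adding $u$ to $P$ can activate only proper descendants of $v$, and none of them is loaded. Hence $P+u$ violates a condition at $v$ itself. Lemma 5.1 therefore gives $|T_v|\le p|P_v|$, with an additional slack of $\sigma_v$ if $v$ is loaded.

If $v$ is pinned, then a deepest loaded descendant of $v$ is not pinned. Charge $|T_v|\le m_v$ to that descendant. A node $v'$ is charged only by its ancestors, for a total of at most $\sigma_{v'}$, which its slack covers. Summing over all nodes gives $|T|\le p|P|$. $\blacksquare$

Let $V=\sum_vk_vw_v$ and $D=k_1-c_1$. Then
$$(p+1-\eta)V\le f(O)\le(p+1)V.\tag{7}$$
The ratio
$$g=\frac{b_j-c_j}{k_j-c_j}=1+\frac{p}{p^2-p-1}$$
does not depend on $j$, and it lies in $[1+1/p,\,1+4/p]$. By induction, the sum of $(k_v-c_v)w_v$ over the nodes of depth $j$ is $g^{j-1}D$. Using $k_j\le4(k_j-c_j)$ and $g^L\le e^{144}$, we obtain
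$$w_L\cdot(\text{number of leaves})=g^LD,\qquad V\le\frac{4g^LD}{g-1}\le4pe^{144}D.\tag{8}$$

#### The reference run

Choose the names uniformly at random, and generate the order from independent uniform arrival times in $[0,1]$. We assign a time $\tau(v)$ to each node. The root has time $0$. The time of the $i$-th child of $v$ is the $i$-th arrival time of an element of $R_v$ after $\tau(v)$, or $\infty$ if there is no such arrival.

An element of $R_v$ is *missed* if it arrives before $\tau(v)$. Let $R^+$ be the set of elements of $R$ that are not missed.

Define $\mathcal I^+$ like $\mathcal I$, with two changes: replace $R$ by $R^+$, and require in Condition 1 that $S_v$ be small. The active nodes of a set are the same in both families, and $\mathcal I^+\subseteq\mathcal I$. The reference run uses $\mathcal I^+$.

**Observation 5.4.** *Suppose that all elements of $S$ arrive by time $\theta$, and that $v$ satisfies the conditions of $\mathcal I^+$ for $S$. Then every active child $v'$ of $v$ has $\tau(v')\le\theta$.*

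*Proof.* Let $v'$ be the $i$-th child. If $v$ is active, then $|S_v\cap R^+|\ge t(S_v)-c_v\ge i$. Otherwise $t(S_v)\ge k_v+i$, and (6), applied to $R^+$, gives the same conclusion. Thus at least $i$ elements of $R_v$ arrive in $(\tau(v),\theta]$. $\blacksquare$

We call the reference run *bad* if one of the following events occurs:

- **(B1)** Two missed elements are joined.
- **(B2)** For some $v$, a missed element of $R_v$ is touched at time $\tau(v)$ or later.
- **(B3)** For some $v$, an independence query or the output is a set $S$ with $S_v\subseteq O$ and $|S_v|>k_v$.

**Lemma 5.5.** *If the reference run is not bad, then $\mathcal I$ and $\mathcal I^+$ agree on all its independence queries and on its output.*

*Proof.* Let $S\in\mathcal I$ be such a set, produced at time $\theta$. We show from the top down that every node $v$ satisfies the conditions of $\mathcal I^+$. Since (B3) does not occur, $S_v$ is small with respect to $R$.

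If $\tau(v)\le\theta$, then $S_v\cap R=S_v\cap R^+$ because (B2) does not occur. Both conditions carry over.

If $\tau(v)>\theta$, then every element of $S_v\cap R$ is missed. Since (B1) does not occur, there is at most one such element. By (6), $t(S_v)\le k_v$, so $S_v$ is also small with respect to $R^+$. Moreover, $v$ is not the root, and Observation 5.4, applied to its parent, shows that $v$ is inactive. Hence Condition 2 holds as well. $\blacksquare$

**Lemma 5.6.** *If the algorithm makes at most $Q$ independence queries, then the reference run is bad with probability at most $13M^4s/n+(Q+1)n2^{-\kappa}$.*

*Proof.* Given $R$, the reference run is independent of $O$. A fixed set of more than $\kappa$ elements lies in $O$ with probability at most $2^{-\kappa}$. A union bound over the sets and blocks shows that (B3) has probability at most $(Q+1)n2^{-\kappa}$.

For the other events, fix the arrival times and the random bits. For a half $H$ in the block of $v$, let $H^-$ be the set of its elements that arrive before $\tau(v)$. Let $Y_H=1/|H^-|$ if the element of $R$ in $H$ is missed, and $Y_H=0$ otherwise.

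Expose the elements of $R$ in order of depth. The set $H^-$ is determined before the element in $H$ is exposed, and that element is missed with probability $|H^-|/q$. Therefore $\mathbb E[Y_H]\le1/q$, and $\mathbb E[Y_HY_{H'}]\le1/q^2$ for distinct halves $H,H'$.

Now condition on $R^+$. This determines the times $\tau(v)$, the values $Y_H$ and the family $\mathcal I^+$. The missed elements are uniform in their sets $H^-$, and they are independent of one another and of the reference run.

By Lemma 4.1(b), the conditional probability of (B1) is at most $11ns\sum_{H\ne H'}Y_HY_{H'}$. By Lemma 4.1(a), applied for each $v$ to the part of the stream starting at time $\tau(v)$, the conditional probability of (B2) is at most $(s+1)\sum_HY_H$. Taking expectations bounds the total by
$$\frac{11nsM^2}{q^2}+\frac{(s+1)M}{q}\le\frac{13M^4s}{n}.\qquad\blacksquare$$

It remains to bound the value available in the reference family.

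**Lemma 5.7.** $\mathbb E\big[\max_{S\in\mathcal I^+}f(S)\big]\le V-3D/4$.

*Proof.* Let $S\in\mathcal I^+$. Since $t(S_v)\le b_v$, the node $v$ has exactly $\max\{t(S_v)-a_v,0\}$ active children. Hence
$$t(S_v)\le k_v-(k_v-c_v)\cdot\mathbf 1[v\text{ is active}]+(\text{number of active children of }v).$$
Multiply by $w_v$ and sum over $v$. An active node $v$ of depth between $2$ and $L$ contributes the weight of its parent to the last term, and $-(k_v-c_v)w_v$ to the middle term. These contributions cancel. By Observation 5.4, every active leaf has a finite time. Thus
$$f(S)\le V-D+w_L\cdot|\{\text{leaves }v:\ \tau(v)\le1\}|.\tag{9}$$

Choose a uniformly random path from the root to a leaf. Let $0=X_1,X_2,\dots,X_{L+1}$ be the times of its nodes. Condition on the path down to depth $j$ and on $X_j$.

For $x\ge X_j$, the expected number of elements of $R$ in the current block that arrive in $(X_j,x]$ is at most $2m_j(x-X_j)$. The event $X_{j+1}\le x$ requires the index of the next child to be at most this number. That index is uniform among $b_j-c_j$ values, and
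$$\frac{2m_j}{b_j-c_j}\le\frac{2p^2}{p-1}\le4p.$$
The conditional probability of $X_{j+1}\le x$ is therefore at most $4p\max\{x-X_j,0\}$. Consequently,
$$\Pr[X_{j+1}\le x]\le4p\int_0^x\Pr[X_j\le y]\,dy,$$
and induction gives $\Pr[X_{L+1}\le1]\le(4p)^L/L!$.

By (8) and $g\le3$, the last term of (9) has expectation at most
$$D\cdot\frac{(12p)^L}{L!}\le D\Big(\frac{12ep}{L}\Big)^L=D\Big(\frac e3\Big)^L\le\frac D4.\qquad\blacksquare$$

*Proof of Theorem 1.3.* Suppose that $Q=\mathrm{poly}(n)$ and $s\le n/M^5$. Since $\log n=O(\sqrt\kappa)$, Lemma 5.6 shows that the reference run is bad with probability $o(1)$. When it is not bad, Lemma 5.5 shows that the real run is identical, and that its output, if feasible, belongs to $\mathcal I^+$.

By Lemma 5.7, (7) and (8), the expected value of the algorithm for large $\kappa$ is at most
$$V-\frac{3D}4+o(V)\le V-\frac D2\le\Big(1-\frac\zeta p\Big)V.$$
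By (7), its approximation ratio is at least
$$\frac{p+1-\eta}{1-\zeta/p}\ge p+1-\eta+\zeta\ge p+1+\frac\zeta2.$$
The theorem follows with $\gamma=\zeta/4$, because both $M$ and the rank $M/2$ are polylogarithmic in $n$. $\blacksquare$

## References

- [Agg26] V. Aggarwal. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.
- [BFLS26] N. Buchbinder, M. Feldman, S. Liu and S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.
- [BV14] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- [CCPV11] G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6), 2011.
- [DV12] S. Dobzinski and J. Vondrák. From query complexity to computational complexity. *STOC*, 2012.
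- [FHK23] M. Feldman, C. Harshaw and A. Karbasi. How do you want your greedy: simultaneous or repeated? *Journal of Machine Learning Research* 24, 2023.
- [FNSZ22] M. Feldman, A. Norouzi-Fard, O. Svensson and R. Zenklusen. Submodular maximization subject to matroid intersection on the fly. *ESA*, 2022.
- [FNW78] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.
- [FW26] M. Feldman and J. Ward. Submodular maximization over a matroid $k$-intersection: multiplicative improvement over greedy. arXiv:2602.08473, 2026.
- [LSV10] J. Lee, M. Sviridenko and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research* 35(4), 2010.
- [Sud97] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity* 13(1), 1997.
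- [VV86] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
- [War12] J. Ward. A $(k+3)/2$-approximation algorithm for monotone submodular $k$-set packing and general $k$-exchange systems. *STACS*, 2012.
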